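# A sharp worst-case bound for Newton-type algorithms for noisy nonnegative tensor decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal Gauss–Newton (GN) converges quadratically to an exact, regular nonnegative tensor decomposition while solving one linear system per iteration. We ask whether any algorithm of this kind can keep that rate uniformly under small noise. We allow all deterministic algorithms built from rational steps, square roots and rounds of simultaneous sign tests, with polynomially bounded degrees and numbers of tests. Take any regular tensor, append $m$ zero slices in two modes, and add worst-case noise of norm $\eta$. If the number of steps is fixed and $m$ is large, $k$ rounds leave an error $\Omega(\eta^{k+1})$ as $\eta\to0$. A GN method attains this bound, so the exact Hessian cannot improve the exponent. Without sign constraints, $k$ Newton steps give $O(\eta^{2^k})$. On the same tensors, any uniform convergence order above one requires $\Omega(\sqrt{m/\log^3m})$ sequential steps or rounds per iteration. Both bounds hold already for rank one.

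## I. Introduction

A nonnegative canonical polyadic decomposition (NCPD) models a tensor $\mathcal T$ of order $N\ge3$ by
$$
\mathcal X(\mathbf x)=\sum_{r=1}^R\lambda_r\,\mathbf a_r^{(1)}\otimes\cdots\otimes\mathbf a_r^{(N)},
$$
where $\mathbf x$ collects the factor vectors and the weights. Let $\mathcal C$ be the set of $\mathbf x\ge0$ whose factor vectors have unit norm. Fitting the model amounts to
$$
\operatorname*{minimize}_{\mathbf x\in\mathcal C}\ f(\mathbf x):=\tfrac12\|\mathcal X(\mathbf x)-\mathcal T\|^2. \tag{1}
$$

Vervliet, Themelis, Patrinos and De Lathauwer [1] solve (1) by adding a linesearch to the semismooth Gauss–Newton (GN) iteration
$$
\mathbf x^+=\mathbf x-\hat{\mathbf H}^{-1}\mathcal R_\gamma(\mathbf x),\qquad
\hat{\mathbf H}=\mathbf I-\mathbf P\bigl(\mathbf I-\gamma\mathbf G(\mathbf x)\bigr). \tag{2}
$$
Here $\mathcal R_\gamma(\mathbf x)=\mathbf x-\Pi_{\mathcal C}(\mathbf x-\gamma\nabla f(\mathbf x))$, the matrix $\mathbf P$ is a generalized Jacobian of the projection $\Pi_{\mathcal C}$, and the Gramian $\mathbf G=J\mathcal X^\top J\mathcal X$ stands in for the Hessian. They prove $Q$-quadratic convergence to an exact solution at which $\mathbf G$ has only the $NR$ zero eigenvalues caused by scaling.

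For noisy data, the obvious improvement is to restore the Hessian. Without sign constraints this works: if the noise and the initial error are $O(\eta)$, then $k$ Newton steps leave an error $O(\eta^{2^k})$, uniformly in the noise.

In this paper we show that, with sign constraints, no Newton-type algorithm has such a guarantee. We start from any tensor with a unique NCPD that satisfies the Gramian condition of [1], and append $m$ zero slices in two modes. Rational steps may have degree polynomial in $m$, and each round may test polynomially many signs. We prove two results for worst-case noise.

1. For a fixed number of steps and large $m$, every algorithm with $k$ rounds has error $\Omega(\eta^{k+1})$ as $\eta\to0$ (Theorem 6). A GN method attains this rate, and so does (2) itself, with $\gamma=1$, near a rank-1 tensor of unit norm (Theorem 3).
2. An iteration whose order of convergence exceeds one, uniformly in the noise, needs $\Omega(\sqrt{m/\log^3m})$ sequential steps or rounds per iteration (Corollary 9).

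The algorithms may read all of $\mathcal T$ and know the noiseless decomposition. The noisy tensors may have negative entries, but Proposition 7 gives a rank-2 example in which the first bound holds for nonnegative data.

### A. Related work

For unconstrained CPD, the dependence of the GN rate on the residual is analyzed in [2], and an efficient exact-Hessian method for noisy data is given in [3]. With constraints, semismooth Newton converges quadratically near each regular solution [4], but the radius depends on the problem. Recent estimates of this radius involve the candidate points of competing active sets [5]. Uniform quadratic convergence is available if a quadratic program is solved in every iteration [6], and constrained subproblems are used for nonnegative matrix factorization in [7]. Our results show that a bounded number of linear systems and rounds of sign tests cannot replace such a subproblem.

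Cycling [8] and growing iteration counts [9] are known for particular semismooth algorithms. Lower bounds for GN-type methods on general nonlinear systems are given in [10]. The bounds below are unconditional, allow full access to the data, and concern problems whose conditioning stays bounded. To our knowledge, the optimal exponent $k+1$ is new.

Several ingredients have precedents. Piecewise linear circuits are encoded in quadratic programs through geometrically decaying weights in [11], and Lemma 4 adapts this idea to tensors. Theorem 8 combines exponentially long solution paths [12], Mulmuley's parametric method [13] and Telgarsky's oscillation count [14]. That count does not give the sharp exponent, for which we use the multivariate construction of Section V. The latter is close in spirit to separations between consecutive depths of ReLU networks [15], but it must also handle branching, division and square roots.

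### B. Notation

Vectors and matrices are bold, and tensors are calligraphic. The Euclidean or Frobenius norm is $\|\cdot\|$, except that matrices carry the operator norm. The spectral norm $\|\mathcal E\|_\sigma$ is the largest inner product of $\mathcal E$ with a rank-1 tensor of unit norm. We write $[y]_+=\max\{y,0\}$, applied elementwise. The outer product of all factor vectors of term $r$ except the $n$th is $\mathcal Z_r^{(n)}$.

Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on the tensor $\mathcal T_0$ below. In particular, they do not depend on $m$.

## II. A model for Newton-type algorithms

Call $\mathcal T_0=\mathcal X(\mathbf x_0)$ *regular* if

- $\mathbf x_0\in\mathcal C$ has positive weights;
- up to the order of the terms, $\mathbf x_0$ is the only solution of $\mathcal X(\mathbf x)=\mathcal T_0$ in $\mathcal C$;
- $\mathbf G(\mathbf x_0)$ has exactly $NR$ zero eigenvalues.

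Every nonzero nonnegative rank-1 tensor is regular with $R=1$.

Fix a regular $\mathcal T_0$ and append $m\ge1$ zeros to each factor vector in modes 1 and 2. This gives a point $\bar{\mathbf x}$ and a tensor $\bar{\mathcal T}=\mathcal X(\bar{\mathbf x})$. Bars always refer to this point. The admissible data at noise level $\eta$ are
$$
\mathrm B_\eta=\{\mathcal T:\|\mathcal T-\bar{\mathcal T}\|_\sigma\le\eta\}.
$$

It is convenient to have coordinates in which the feasible set is convex. Choose one positive entry of each $\bar{\mathbf a}_r^{(n)}$ and freeze that entry instead of the norm. The other entries and the weights form a vector $\boldsymbol\xi\ge0$. Near $\bar{\boldsymbol\xi}$ and $\bar{\mathbf x}$, rescaling converts one description into the other, with Lipschitz constants independent of $m$. Let $\mathbf G_0$ be the Gramian at $\bar{\boldsymbol\xi}$ in the new coordinates.

**Lemma 1 (Well-posedness).** *There are $\rho,\eta_0,C>0$ such that the following hold for all $m$, $\eta\le\eta_0$ and $\mathcal T,\mathcal T'\in\mathrm B_\eta$.*

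*(i) $\mathbf G_0$ is block diagonal with blocks of size at most $C$, and $\mathbf I/C\preceq\mathbf G_0\preceq C\mathbf I$. Both $\|\nabla f(\bar{\boldsymbol\xi})\|$ and $\|\nabla^2f(\bar{\boldsymbol\xi})-\mathbf G_0\|$ are at most $C\eta$. On the $\rho$-ball around $\bar{\boldsymbol\xi}$, the Hessian is $C$-Lipschitz and satisfies $\nabla^2f\succeq\mathbf G_0/2$.*

*(ii) Problem (1) has a unique solution up to the order of the terms. The representative $\mathbf x^\star(\mathcal T)$ near $\bar{\mathbf x}$ satisfies*
$$
\|\mathbf x^\star(\mathcal T)-\mathbf x^\star(\mathcal T')\|\le C\|\mathcal T-\mathcal T'\|_\sigma .
$$

*Proof.* At $\bar{\boldsymbol\xi}$, the derivative of $\mathcal X$ with respect to an appended entry of $\mathbf a_r^{(n)}$ equals $\bar\lambda_r\bar{\mathcal Z}_r^{(n)}$ on the corresponding slice and vanishes elsewhere. Derivatives for different appended indices have disjoint supports. All other derivatives are supported on the original block. Hence $\mathbf G_0$ consists of the Gramian for $\mathcal T_0$ and $m$ copies of each of two $R\times R$ matrices.

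The null space of $\mathbf G(\mathbf x_0)$ consists of the infinitesimal rescalings, since these span $NR$ dimensions. No nonzero rescaling fixes all frozen entries, so the first block is positive definite. No nonzero rescaling changes one factor matrix alone, so $\bar{\mathcal Z}_1^{(n)},\dots,\bar{\mathcal Z}_R^{(n)}$ are linearly independent. The other blocks are therefore positive definite too.

Let $\mathcal E=\mathcal T-\bar{\mathcal T}$. Up to a constant,
$$
f=\tfrac12\|\mathcal X-\bar{\mathcal T}\|^2-\langle\mathcal E,\mathcal X\rangle .
$$
Near $\bar{\boldsymbol\xi}$, each derivative of $\mathcal X$ of order at most three along unit directions is a sum of $O(1)$ rank-1 tensors of norm $O(1)$. The corresponding derivatives of the two terms of $f$ are thus $O(1)$ and $O(\|\mathcal E\|_\sigma)$. This proves (i) for small $\rho$ and $\eta_0$.

On $\mathcal C$, nonnegativity gives $\lambda_r\le\|\mathcal X\|$, so a minimizer exists. Comparing it with $\bar{\mathbf x}$ yields
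$$
\tfrac12\|\mathcal X-\bar{\mathcal T}\|^2\le\langle\mathcal E,\mathcal X-\bar{\mathcal T}\rangle\le\eta R(\|\mathcal X\|+\|\bar{\mathcal T}\|),
$$
and hence $\|\mathcal X-\bar{\mathcal T}\|=O(\sqrt\eta)$. Each term is bounded entrywise by $\mathcal X$, so its part outside the original block has norm $O(\sqrt\eta)$. The parts inside are bounded nonnegative tensors of rank at most one, with sum $\mathcal T_0+O(\sqrt\eta)$. By compactness and uniqueness, they tend to the terms of $\mathcal T_0$ as $\eta\to0$, up to order and uniformly in $m$.

For small $\eta_0$, every minimizer therefore lies in the $\rho$-ball after reordering. There $f$ is strongly convex, and the gradients for $\mathcal T$ and $\mathcal T'$ differ by $O(\|\mathcal T-\mathcal T'\|_\sigma)$. This gives (ii). ∎

An *algorithm* starts with the entries of $\mathcal T$ in memory and has three kinds of instructions.

- A *rational step* stores any number of values $p_1/p_0,p_2/p_0,\dots$, where the $p_i$ are real polynomials of degree less than $D$ in the stored numbers.
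- A *root step* stores the square root of one stored number.
- A *round* reads the signs ($-$, $0$ or $+$) of at most $D$ stored numbers.

The next instruction may depend arbitrarily on the signs read so far. The output $\hat{\mathbf x}$ is a list of stored numbers.

Let $k\ge0$, $s\ge1$ and $D\ge4$ be integers. A *$(k,s,D)$-algorithm* is well defined on all of $\mathrm B_\eta$ and uses at most $k$ rounds and $s$ steps. Its instructions may depend on $\bar{\mathbf x}$ and $\eta$. Its *error* is
$$
\sup_{\mathcal T\in\mathrm B_\eta}\|\hat{\mathbf x}(\mathcal T)-\mathbf x^\star(\mathcal T)\|.
$$

With $D$ polynomial in $m$, one rational step can evaluate derivatives of $f$ of any order, or solve a linear system by Cramer's rule. Iteration (2) takes one round and $NR+3$ steps, and so does its exact-Hessian version. Each trial point of the linesearch in [1] takes $O(1)$ rounds and steps. An inner quadratic programming solver, a coordinate sweep, or a smoothing step with one square root per entry is charged for all the instructions it uses.

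From now on,
$$
\Delta=D^{s+1},\qquad w=\min\{j\in\mathbb N:2^j>2\Delta\}\le(s+1)\log_2D+2. \tag{3}
$$

**Lemma 2 (Degree of a round).** *Let $\boldsymbol\beta\mapsto\mathcal T(\boldsymbol\beta)$ be an affine map that sends a set $\Omega$ into $\mathrm B_\eta$. Suppose that the first $j$ rounds of a $(k,s,D)$-algorithm have constant outcomes on $\Omega$.*

*(i) If $j<k$, there is a polynomial $Q\ne0$ of degree at most $\Delta$ such that round $j+1$ has a constant outcome on every connected subset of $\Omega$ that contains no zero of $Q$.*

*(ii) Let $j=k$ and let $g(\boldsymbol\beta)$ be an affine function of the output. Then the conclusion of (i) holds for the sign of $g$. Moreover, $P(\boldsymbol\beta,g(\boldsymbol\beta))=0$ on $\Omega$ for a polynomial $P\ne0$ of degree at most $\Delta$.*

*Proof.* By adding empty rounds, we may assume that every run has exactly $k$ rounds. Until the next round or the output, the same steps are executed throughout $\Omega$.

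We represent the stored numbers as fractions $\varphi_i/\psi$ with a common denominator that has no zero on $\Omega$. Here $\varphi_i$ and $\psi$ are polynomials in $\boldsymbol\beta$ and in symbols that stand for continuous functions on $\Omega$. Let $\delta$ bound their weighted degrees, the entries of $\boldsymbol\beta$ having weight one. Initially $\psi=1$ and $\delta=1$.

For a rational step, homogenize the $p_i$ to degree $D-1$ and substitute the numerators and $\psi$, which gives polynomials $\tilde p_i$. With the common denominator $\psi\tilde p_0$, the bound $\delta$ becomes $D\delta$. For a root step, introduce a symbol $\omega=\psi\sqrt{\varphi_i/\psi}$ of weight $\delta$. The new number is $\omega/\psi$, and applying the relation $\omega^2=\varphi_i\psi$ does not increase weighted degrees. If there are $e$ root steps, we thus have $\delta\le D^{s-e}$.

Let $g=\varphi/\psi$ be an affine function of the stored numbers, and put $n=2^e$. The relations reduce each of the $n+1$ products $\varphi^i\psi^{n-i}$ to a combination of the $n$ squarefree monomials in the symbols. The coefficients are polynomials in $\boldsymbol\beta$ of degree at most $n\delta$. Cramer's rule gives a dependence among these products. Dividing it by $\psi^n$ yields
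$$
\sum_{i=0}^nc_i(\boldsymbol\beta)\,g(\boldsymbol\beta)^i=0\quad\text{on }\Omega,\qquad \deg c_i\le n^2\delta\le D^s,
$$
where the $c_i$ are not all zero. This provides $P$.

Let $c_l$ be the first nonzero coefficient, so that $g^l(c_l+c_{l+1}g+\cdots)=0$. At a zero of $g$ where $c_l\ne0$, the bracket is nonzero, so $g$ vanishes on a relative neighborhood. On a connected set without zeros of $c_l$, the zero set of $g$ is therefore open and closed, and the sign of $g$ is constant. Take for $Q$ the product of these coefficients over the at most $D$ numbers tested. ∎

## III. The Gauss–Newton rate

We first show that one power of $\eta$ per round can be achieved. For general $R$, we use proximal GN with a frozen Gramian:
$$
\boldsymbol\xi^+=\operatorname*{argmin}_{\boldsymbol\zeta\ge0}\ \langle\nabla f(\boldsymbol\xi),\boldsymbol\zeta\rangle+\tfrac12(\boldsymbol\zeta-\boldsymbol\xi)^\top\mathbf G_0(\boldsymbol\zeta-\boldsymbol\xi). \tag{4}
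$$

**Theorem 3 (Upper bound).** *There is $C$ such that the following hold for all $m$, $k$ and $\eta\le1/C$.*

*(i) If $D\ge Cm$, then $k$ iterations of (4) from $\bar{\boldsymbol\xi}$, followed by normalization, form a $(k,k+NR+2,D)$-algorithm with error at most $(C\eta)^{k+1}$.*

*(ii) If $R=1$, $\bar\lambda_1=1$ and $\gamma=1$, then $k$ iterations of (2) from $\bar{\mathbf x}$ have error at most $(C\eta)^{k+1}$.*

*Proof.* The initial error is $O(\eta)$ by Lemma 1. It suffices to prove contraction by a factor $O(\eta)$ at points within $O(\eta)$ of the solution.

(i) The point $\boldsymbol\xi^+$ is the projection of $\boldsymbol\xi-\mathbf G_0^{-1}\nabla f(\boldsymbol\xi)$ onto the orthant in the $\mathbf G_0$-norm. The solution is a fixed point, the projection is nonexpansive, and $\mathbf I-\mathbf G_0^{-1}\nabla^2f=O(\eta)$. This gives the contraction.

Problem (4) splits into $2m+1$ blocks of bounded size. One rational step computes the candidate solution and its gradient for every possible support of every block. One round of $O(m)$ tests then selects the candidates that satisfy the optimality conditions. The final normalization takes $NR+2$ steps.

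(ii) Let $\bar{\mathbf G}=\mathbf G(\bar{\mathbf x})$, and let $\mathbf e$ be the coordinate vector of the weight. The symmetric matrix $\bar{\mathbf G}$ acts as the identity on the directions tangent to the spheres. Hence the range of $\mathbf I-\bar{\mathbf G}$ lies in the span of $\mathbf e$ and the $N$ radial directions. Also $\mathbf e^\top\bar{\mathbf G}\mathbf e=1$. The matrix $\mathbf L=\mathbf e\mathbf e^\top(\mathbf I-\bar{\mathbf G})$ thus satisfies $\mathbf L^2=\mathbf 0$, and $\mathbf I-\mathbf L$ has a bounded inverse.

If $\mathbf x=\bar{\mathbf x}+O(\eta)$, then $\mathbf v=\mathbf x-\nabla f(\mathbf x)=\bar{\mathbf x}+O(\eta)$. The $n$th block of $\mathbf P$ is
$$
\frac{(\mathbf I-\mathbf z\mathbf z^\top)\operatorname{diag}(\mathbf d)}{\|[\mathbf v^{(n)}]_+\|},\qquad \mathbf z=\frac{[\mathbf v^{(n)}]_+}{\|[\mathbf v^{(n)}]_+\|},
$$
where $0\le d_i\le1$, and $d_i=1$ whenever $v_i^{(n)}>0$. So $\mathbf P$ is bounded, fixes $\mathbf e$, and maps each radial direction to a vector of norm $O(\eta)$.

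Both $\mathbf G(\mathbf x)$ and $\nabla^2f(\mathbf x)$ equal $\bar{\mathbf G}+O(\eta)$. It follows that $\hat{\mathbf H}$ and $\mathbf I-\mathbf P(\mathbf I-\nabla^2f(\mathbf x))$ both equal $\mathbf I-\mathbf L+O(\eta)$, whatever the active set.

The point $\mathbf x^\star$ also minimizes $f$ without the norm constraints, so $\mathcal R_1(\mathbf x^\star)=\mathbf 0$. Integrating along the segment to $\mathbf x$ gives
$$
\mathcal R_1(\mathbf x)=(\mathbf I-\mathbf L+O(\eta))(\mathbf x-\mathbf x^\star).
$$
Substitution into (2) yields $\|\mathbf x^+-\mathbf x^\star\|=O(\eta)\|\mathbf x-\mathbf x^\star\|$. ∎

For comparison, drop the sign constraints. By Lemma 1(i) and the classical Newton estimate, $k$ Newton steps from $\bar{\boldsymbol\xi}$ then come within $(C\eta)^{2^k}$ of the nearby minimizer, without any round. The same steps solve (1) at this rate when $\mathcal T$ has an exact NCPD, because the gradient then vanishes at the solution. The obstruction below therefore needs both noise and sign constraints.

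## IV. A family of hard tensors

We now use the noise to make the solution of (1) evaluate a ReLU network.

A *network* has at most $m$ neurons. Neuron $i$ has a layer $\ell(i)\ge1$, a mode $n(i)\in\{1,2\}$ and a bias $\beta_i$. A weight $K_{ij}$ may be nonzero only if $\ell(j)<\ell(i)$ and $n(j)\ne n(i)$. Let $M$ bound the number of neurons in a layer, all $|\beta_i|$, and the absolute row and column sums of $\mathbf K$.

Neuron $i$ owns the $i$th appended index in mode $n(i)$ and the corresponding slice. For $n=1,2$, choose $\mathcal V^{(n)}$ and $\mathcal W^{(n)}$ in the span of the linearly independent tensors $\bar{\mathcal Z}_r^{(n)}$ such that
$$
\langle\mathcal V^{(n)},\bar{\mathcal Z}_r^{(n)}\rangle=\delta_{r1},\qquad
\langle\mathcal W^{(n)},\bar{\mathcal Z}_r^{(n)}\rangle=1-\delta_{r1}.
$$
Put $\mathcal S=\bar{\mathbf a}_1^{(3)}\otimes\cdots\otimes\bar{\mathbf a}_1^{(N)}$. For $0<\theta\le\frac12$, obtain $\mathcal T_\theta(\boldsymbol\beta)$ from $\bar{\mathcal T}$ by adding
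$$
\begin{aligned}
&\bar\lambda_1\theta^{\ell(i)}\bigl(\beta_i\mathcal V^{(n(i))}-\mathcal W^{(n(i))}\bigr)&&\text{to the slice of each neuron }i,\\
&\bar\lambda_1\theta^{\ell(i)-\ell(j)}K_{ij}\,\mathcal S&&\text{where the slices of }i\text{ and }j\text{ meet, if }K_{ij}\ne0 .
\end{aligned} \tag{5}
$$
This tensor is affine in $\boldsymbol\beta$.

Let $u_i$ be $\theta^{-\ell(i)}$ times the entry of $\mathbf a_1^{(n(i))}$ owned by neuron $i$ in the solution $\mathbf x^\star(\mathcal T_\theta(\boldsymbol\beta))$. Define $\hat u_i$ in the same way from the output of an algorithm.

**Lemma 4 (Embedding).** *There is $C_M$, depending only on $\mathcal T_0$ and $M$, such that for $\theta\le\eta_0/C_M$ we have $\mathcal T_\theta(\boldsymbol\beta)\in\mathrm B_{C_M\theta}$ and*
$$
\|\mathbf u-[\boldsymbol\beta+\mathbf K\mathbf u]_+\|_\infty\le C_M\theta\,(1+\|\mathbf u\|_\infty). \tag{6}
$$

*Proof.* Constants in this proof may depend on $M$. The first part of (5) has Frobenius norm $O(\theta)$, by summing a geometric series. The second part is the outer product of $\mathcal S$ with a matrix whose absolute row and column sums are $O(\theta)$. Its spectral norm is therefore $O(\theta)$.

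Minimize $f$ over the $\boldsymbol\xi\ge0$ in the $\rho$-ball, with all appended entries set to zero except those of the first term that are owned by neurons. By Lemma 1(i), the minimizer is within $O(\theta)$ of $\bar{\boldsymbol\xi}$, so the ball constraint is inactive. We check that this point solves the full problem.

Normalize it, and consider an appended index in mode $n$. Let $\mathcal T_i$ be its data slice and $a$ the corresponding entry of $\mathbf a_1^{(n)}$. The derivative of $f$ with respect to the entry of $\mathbf a_r^{(n)}$ at this index is
$$
\lambda_r\bigl(\lambda_1a\,\langle\mathcal Z_1^{(n)},\mathcal Z_r^{(n)}\rangle-\langle\mathcal T_i,\mathcal Z_r^{(n)}\rangle\bigr), \tag{7}
$$
and rescaling does not change its sign.

If no neuron owns the index, then $a=0$ and $\mathcal T_i=0$, so (7) vanishes. If neuron $i$ owns it and $r\ge2$, then $\mathcal Z_r^{(n)}$ vanishes on the appended indices. Hence
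$$
\langle\mathcal T_i,\mathcal Z_r^{(n)}\rangle=\bar\lambda_1\theta^{\ell(i)}(-1+O(\theta))<0,
$$
and (7) is positive. All optimality conditions for $\boldsymbol\xi\ge0$ hold, so by Lemma 1 the point is $\mathbf x^\star$.

For $r=1$, optimality means $\lambda_1a=[\langle\mathcal T_i,\mathcal Z_1^{(n)}\rangle]_+$. Dividing by $\lambda_1\theta^{\ell(i)}$ gives
$$
u_i=(1+O(\theta))\Bigl[\beta_i+O(\theta)+(1+O(\theta))\Bigl(\sum_jK_{ij}u_j+\!\!\sum_{\ell(j)>\ell(i)}\!\!\theta^{2(\ell(j)-\ell(i))}K_{ji}u_j\Bigr)\Bigr]_+ .
$$
The last sum is at most $M\theta^2\|\mathbf u\|_\infty$ in absolute value, and (6) follows. ∎

An error of constant size in layer $\ell$ is thus an error of order $\theta^\ell$ in the decomposition.

## V. A matching lower bound

We need a network in which a round resolves at most one layer. Start with a root $o$ in layer $k+2$. For $t=k+1,k,\dots,1$, give each node $i$ with $\ell(i)>t$ its own set $B_{t,i}$ of $w$ new children in layer $t$. The resulting tree has $(w+1)^{k+1}$ nodes. Given biases $\boldsymbol\beta$, define
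$$
y_i=\beta_i+\sum_{j\text{ child of }i}[y_j]_+ .
$$
Call $\boldsymbol\beta$ *$t$-critical* if $y_i\ne0$ whenever $\ell(i)<t$, and $y_i=0$ whenever $\ell(i)\ge t$. The origin is 1-critical. All cubes below are closed, axis-parallel and of positive width.

**Lemma 5 (One layer per round).** *Let $t\le k+1$, and let $\Omega$ be a cube centered at a $t$-critical point. There is a finite family of cubes in $\Omega$, centered at $(t+1)$-critical points, such that every nonzero polynomial of degree less than $2^w$ has no zero on at least one of them.*

*Proof.* Near the center of $\Omega$, the signs of the $y_j$ with $\ell(j)<t$ are fixed. Hence
$$
\zeta_i=\beta_i+\sum_{j\text{ child of }i,\ \ell(j)<t}[y_j]_+
$$
is locally a linear change of coordinates with a unit triangular matrix. Split $\boldsymbol\zeta=(\boldsymbol\zeta_<,\boldsymbol\zeta_=,\boldsymbol\zeta_>)$ according to whether the layer is below, equal to or above $t$. The last two parts vanish at the center. By induction over the layers, a nearby point is $(t+1)$-critical if $\boldsymbol\zeta_=$ has no zero entry and
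$$
\zeta_i=-\sum_{j\in B_{t,i}}[\zeta_j]_+\qquad\text{for all }i\text{ with }\ell(i)>t .
$$

Suppose that a polynomial $Q\ne0$ of degree less than $2^w$ vanishes at all these points. Let $J$ be any subset of layer $t$, and consider the points at which $\boldsymbol\zeta_=$ is positive on $J$ and negative elsewhere. We obtain
$$
Q\Bigl(\boldsymbol\zeta_<,\ \boldsymbol\zeta_=,\ \Bigl(-\sum_{j\in B_{t,i}\cap J}\zeta_j\Bigr)_{\ell(i)>t}\Bigr)=0 \tag{8}
$$
on a nonempty open set of $(\boldsymbol\zeta_<,\boldsymbol\zeta_=)$. So (8) is a polynomial identity.

Choose $(\boldsymbol\zeta_<,\boldsymbol\zeta_=)$ such that $Q(\boldsymbol\zeta_<,\boldsymbol\zeta_=,\cdot)$ is not the zero polynomial and the $2^w$ subset sums within each $B_{t,i}$ are distinct. A generic point has both properties. The sets $B_{t,i}$ are disjoint, so as $J$ varies, the last argument in (8) runs through a product grid with $2^w$ values in every coordinate. A nonzero polynomial of degree less than $2^w$ cannot vanish on such a grid, which is a contradiction.

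Each $Q$ is therefore nonzero at some $(t+1)$-critical point in the interior of $\Omega$, and hence on a cube in $\Omega$ centered there. The same cube serves all polynomials close to $Q$. The polynomials of degree less than $2^w$ with unit coefficient norm form a compact set, so finitely many cubes suffice. ∎

The finiteness in Lemma 5 makes the next bound uniform over all algorithms, including those tailored to $\eta$.

**Theorem 6 (Optimal exponent).** *Let $\mathcal T_0$ be regular, let $w$ be as in (3), and let $m\ge(w+1)^{k+1}$. There are $c,\eta_1>0$, depending only on $\mathcal T_0$, $k$ and $w$, such that for $\eta\le\eta_1$ every $(k,s,D)$-algorithm has error at least $c\,\eta^{k+1}$.*

*In particular, fix $k$, $s\ge k+NR+2$ and an integer $\alpha\ge2$. For every sufficiently large $m$, the infimum of the errors of $(k,s,m^\alpha)$-algorithms is $\Theta(\eta^{k+1})$ as $\eta\to0$.*

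*Proof.* Constants in this proof may depend on $k$ and $w$. Let $\Omega_0=\{\|\boldsymbol\beta\|_\infty\le1\}$. Apply Lemma 5 to $\Omega_0$, then to every cube obtained, and so on for $k+1$ generations. This produces finitely many cubes, independently of the algorithm and of $\eta$. Let $\nu>0$ be their smallest half-width.

Write $\boldsymbol\beta=(\boldsymbol\beta',\beta_o)$ and delete the root. The remaining forest is bipartite, so it is a network with $K_{ij}=1$ when $j$ is a child of $i$. Embed it with $\theta=\eta/C_M$. Applying (6) layer by layer gives
$$
\max_{i\ne o}|u_i-[y_i]_+|=O(\theta)(1+\|\mathbf u\|_\infty).
$$
The $y_i$ are bounded on $\Omega_0$. For small $\theta$ it follows that
$$
u_i=[y_i]_++O(\theta)\qquad\text{uniformly on }\Omega_0 . \tag{9}
$$

Run the algorithm on $\mathcal T_\theta(\boldsymbol\beta')$. Since $\Delta<2^w$, Lemmas 2(i) and 5 select cubes $\Omega_0\supseteq\Omega_1\supseteq\dots\supseteq\Omega_k$ from successive generations such that the first $j$ rounds have constant outcomes on $\Omega_j$.

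Consider the linear function of the output
$$
g(\boldsymbol\beta')=\sum_{j\text{ child of }o}\hat u_j .
$$
Apply Lemma 2(ii) to the projection of $\Omega_k$ onto the coordinates $\boldsymbol\beta'$. It gives a polynomial $P\ne0$ of degree at most $\Delta$ with $P(\boldsymbol\beta',g(\boldsymbol\beta'))=0$ there. By Lemma 5, the polynomial $P(\boldsymbol\beta',-\beta_o)$ has no zero on some cube $\Omega_{k+1}\subseteq\Omega_k$ of the last generation.

Let $(\boldsymbol\beta',\beta_o)$ be the center of that cube. The point $(\boldsymbol\beta',-g(\boldsymbol\beta'))$ is a zero of this polynomial, so it lies outside the cube. Thus $|g+\beta_o|>\nu$. The center is $(k+2)$-critical, so $y_o=0$, and therefore
$$
\Bigl|\sum_{j\text{ child of }o}(\hat u_j-[y_j]_+)\Bigr|>\nu .
$$
The root has $(k+1)w$ children, all in layers at most $k+1$. By (9), for small $\theta$ one of them satisfies $|\hat u_j-u_j|\ge\nu/(2(k+1)w)$. Hence
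$$
\|\hat{\mathbf x}-\mathbf x^\star\|\ge\frac{\nu\,\theta^{k+1}}{2(k+1)w},
$$
which proves the lower bound.

In the last claim $w=O(\log m)$, so the condition on $m$ eventually holds. Theorem 3(i) supplies the upper bound. ∎

Negative entries in the data are not the cause of this obstruction.

**Proposition 7 (Nonnegative data).** *Let $N=3$, $R=2$, $\bar\lambda_1=\bar\lambda_2=1$, and let $\mathcal T_0$ have the factor matrices*
$$
\mathbf A^{(1)}=\mathbf A^{(2)}=\frac15\begin{bmatrix}3&4\\4&3\end{bmatrix},\qquad
\mathbf A^{(3)}=\frac15\begin{bmatrix}3&5\\4&0\end{bmatrix}.
$$
*Then Theorem 6 also holds when $\mathrm B_\eta$ is restricted to nonnegative tensors.*

*Proof.* The factor matrices are invertible. A change of bases turns $\mathcal T_0$ into the $2\times2\times2$ diagonal tensor, whose decomposition is unique and whose Jacobian has rank $8=14-NR$. So $\mathcal T_0$ is regular.

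Let $\mu=\langle\bar{\mathcal Z}_1,\bar{\mathcal Z}_2\rangle=72/125$, which is the same in modes 1 and 2, and let $\kappa=1-\mu^2$. Modify (5) as follows.

- Replace the prefactor $\bar\lambda_1$ by $\kappa$, and $-\mathcal W$ by $b\bar{\mathcal Z}_2$ for a large constant $b$.
- Take $\mathcal S=(0,5/4)$, so that $\langle\mathcal S,\bar{\mathbf a}_r^{(3)}\rangle=\delta_{r1}$.
- Take $\mathcal V=\mathbf v\otimes(1,0)$, with $\mathbf v$ supported on the original indices and $\langle\mathcal V,\bar{\mathcal Z}_r\rangle=\delta_{r1}$.

The support of $\mathcal V$ lies in that of $\bar{\mathcal Z}_2$, and the tree has $\mathbf K\ge0$. For large $b$, the data are therefore nonnegative on $\Omega_0$. They are still within $O(\theta)$ of $\bar{\mathcal T}$, so it remains to prove (9).

Let $\mathbf p_i\in\mathbb R^2$ be the factor matrix row owned by neuron $i$ in $\mathbf x^\star$, divided by $\theta^{\ell(i)}$. Its first entry is $u_i$. Since $\mathbf x^\star=\bar{\mathbf x}+O(\theta)$, the optimality conditions for this row say that $\mathbf p_i$ minimizes $\frac12\mathbf p^\top\mathbf W\mathbf p-\mathbf h_i^\top\mathbf p$ over $\mathbf p\ge0$, where
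$$
\mathbf W=\begin{bmatrix}1&\mu\\\mu&1\end{bmatrix},\qquad
\mathbf h_i=\kappa\begin{bmatrix}\beta_i+(\mathbf K\mathbf u)_i+\mu b\\ b\end{bmatrix}+O(\theta)\bigl(1+\max_j\|\mathbf p_j\|\bigr).
$$
For $\mathbf h=\kappa(y_i+\mu b,\,b)$, the minimizer is $([y_i]_+,\ \kappa b-\mu[y_i]_+)$, provided the second entry is nonnegative. This holds on $\Omega_0$ for large $b$.

The minimizer is Lipschitz in $\mathbf h$. By induction over the layers, $\mathbf p_i$ differs from this vector by $O(\theta)(1+\max_j\|\mathbf p_j\|)$. For small $\theta$ the $\mathbf p_j$ are therefore bounded, and (9) follows. ∎

## VI. Complexity

Theorem 6 needs large tensors, and its constants come from compactness. The next bound has a weaker exponent, but it needs far fewer slices and its constants do not depend on $k$, $s$ or $D$.

**Theorem 8 (Fixed noise level).** *Let $\mathcal T_0$ be regular. There are $c,\eta_1>0$, depending only on $\mathcal T_0$, such that for $\eta\le\eta_1$ and $m\ge3(k+1)w$, every $(k,s,D)$-algorithm has error at least $(c\eta)^{(k+1)w}$.*

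*Proof.* Use $L=(k+1)w$ layers in alternating modes. Layer $j$ has three neurons $(j,d)$, with $d=1,0,-1$. The first layer has biases $t+d$, where $t\in[-1,1]$ is a parameter. Each later neuron has bias $d-2$ and weights $4,-8,4$ on the preceding layer. We can take $M=24$ and $\theta=\eta/C_M$.

Define
$$
Y_0=t,\qquad Y_j=4(u_{j,1}-2u_{j,0}+u_{j,-1})-2 .
$$
These functions of $t$ are continuous by Lemma 1. Let $\delta$ be the right-hand side of (6), so that $|u_{j,d}-[Y_{j-1}+d]_+|\le\delta$. With the tent map $\tau(y)=4[1-|y|]_+-2$, this gives
$$
|Y_j-\tau(Y_{j-1})|\le16\delta .
$$
Since $|\tau|\le2$, we have $\|\mathbf u\|_\infty\le3+17\delta$, and hence $\delta\le\eta(4+17\delta)$. For $\eta\le1/81$ it follows that $16\delta\le1$.

Thus $Y_j\le-1$ wherever $|Y_{j-1}|\ge1$, and $Y_j\ge1$ wherever $Y_{j-1}=0$. By induction and the intermediate value theorem, there are $2^L+1$ increasing values of $t$ at which $Y_L$ is alternately at most $-1$ and at least $1$.

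Let $g$ be defined like $Y_L$, with $\hat u$ in place of $u$. By Lemma 2, each round splits an interval into at most $2\Delta+1\le2^w$ intervals on which its outcome is constant, where single points count as intervals. The same holds for the sign of $g$ after the last round. So $[-1,1]$ splits into at most $2^L$ intervals on which $g$ has constant sign.

Two consecutive alternation points lie in the same interval. At one of them,
$$
1\le|g-Y_L|\le16\,\theta^{-L}\|\hat{\mathbf x}-\mathbf x^\star\|,
$$
which proves the claim. ∎

Say that an iteration started at $\bar{\mathbf x}$ has *uniform order* $q>1$ if, for every $j$, its $j$th iterate has error $O(\eta^{q^j})$ as $\eta\to0$. The constant may depend on $j$ and $m$. This holds, for instance, if
$$
\|\mathbf x^+-\mathbf x^\star(\mathcal T)\|\le C'\|\mathbf x-\mathbf x^\star(\mathcal T)\|^q
$$
for some $C'$ and all $(\mathbf x,\mathcal T)$ in some neighborhood of $(\bar{\mathbf x},\bar{\mathcal T})$.

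**Corollary 9 (Cost of a superlinear iteration).** *Let $\mathcal T_0$ be regular and let $m,\alpha\ge2$ be integers. Suppose that each iteration uses at most $b$ rounds and $b$ steps, with $D=m^\alpha$. If the iteration has uniform order $q>1$, then*
$$
b\ge c_{q,\alpha}\sqrt{m/\log^3m},
$$
*where $c_{q,\alpha}>0$ depends only on $q$ and $\alpha$.*

*Proof.* Run $j=\lceil\log_qm\rceil$ iterations. The error is then $O(\eta^m)$. With $k=s=bj$, (3) gives $(k+1)w\le C_{q,\alpha}b^2\log^3m$. If this bound were at most $m/3$, Theorem 8 would give an error of at least $(c\eta)^{m/3}$. This is impossible as $\eta\to0$. ∎

At a fixed noise level, Theorem 8 is sharp within the model up to a constant factor in the exponent. Take $s=2k+1$, $D=m^3$ and $2\le k\le c\sqrt{m/\log m}$, with $m$ large. The lower bound then reads $m^{-O(k^2)}$. A table lookup attains it, in the spirit of the nearly sharp parallel bounds in [16].

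In round $j$, divide the interval known to contain an entry $t$ of $\mathcal T$ into $m^j$ equal parts, and label the parts by a Gray code. Each bit of the label is the sign of a polynomial in $t$ of degree less than $m^j$. At a breakpoint only one of these polynomials vanishes, and either value of that bit names an adjacent part. Each polynomial has degree less than $jm$ in the stored powers $t,t^m,\dots,t^{m^{j-1}}$. Two steps and one round thus refine all $O(m^2)$ entries.

After $k$ rounds, output the precomputed solution for any tensor in $\mathrm B_\eta$ that is consistent with the answers. By Lemma 1, the error is $O(\eta\,m^{1-k(k+1)/2})$. This algorithm is impractical, but it shows that a substantially stronger bound at fixed $\eta$ requires a more restrictive model.

## VII. Conclusion and future work

Near a regular tensor with many zero slices, a round of sign tests gains exactly one power of the noise in the worst case, provided the number of steps is fixed and the degrees and numbers of tests are polynomial. GN already achieves this rate. Neither the Hessian term omitted in [1] nor a different active-set rule or linesearch can therefore extend quadratic convergence uniformly to noisy data with a bounded number of steps and rounds per iteration.

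The bounds concern worst-case noise and leave room for faster convergence under random noise. It remains open whether scattered zeros in the factor matrices can replace the zero slices, and whether the exponent $k+1$ is already forced when $m$ is polynomial in $k$.
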